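\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{{\cal F}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1:}\ }
\newcommand{\done}{\hfill$\rule{2mm}{2mm}$\medskip}

\begin{document}

\begin{center}
{\Large\bf Alpha-Beta Pruning on Random Minimax Trees:\\[1mm]
Limit Law, Tails, and Stochastic Optimality\\[1mm] up to a Constant}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the number of leaves read by alpha-beta pruning, deep cutoffs included, on a
complete minimax tree of fixed degree $m\ge2$ whose leaf values are independent with a
common continuous distribution. Divided by its mean, this number converges in distribution
and with all moments as the height grows. The limit has a smooth density and is
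characterized by a fixed-point equation, and we find the exact exponents of both tails. In
the same model we show that alpha-beta pruning is optimal in stochastic order, up to a
factor depending only on $m$, among all algorithms that never err. For this we extend
Tarsi's optimality theorem for Boolean trees from the mean to the whole moment generating
function. Limit laws for SCOUT and SSS$^*$ follow as well.
\end{abstract}

\section{Introduction}

This paper is about the distribution of the cost of alpha-beta pruning in the classical
random model, often called Pearl's model. Fix $m\ge 2$ and take a complete $m$-ary tree of
height $h$. Its $n=m^h$ leaves carry independent values with a common continuous
distribution. An internal node takes the minimum of its children's values if its depth is
even, and the maximum if its depth is odd. The task is to find the value of the root, and an
algorithm pays one unit for each leaf it reads.

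Alpha-beta pruning traverses the tree depth first from left to right. It carries a window,
bounded by the best values that the maximizer and the minimizer have secured along the
current path, and it skips every node whose window is empty. We write $C_h$ for its cost.
Since the algorithm only compares values, the law of $C_h$ depends neither on the leaf
distribution nor on which player moves first.

The mean of $C_h$ was studied by Fuller, Gaschnig and Gillogly (1973), Knuth and Moore
(1975) and Baudet (1978). Pearl (1982) completed this work by proving
$(\E\, C_h)^{1/h}\to R$, where
\[
R=\frac{\xi}{1-\xi},\qquad \xi\in(0,1),\quad \xi^m+\xi=1 .
\]
We put $\gamma=\log_m R$, so that $R^h=n^\gamma$; for $m=2$ we have $\gamma\doteq0.694$.
Tarsi (1983) showed that no algorithm has a mean of smaller exponential order. Recent work,
such as Boige, Boumaza and Scherrer (2025), treats the mean in models with dependent leaves.

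Results beyond the mean are known for Boolean trees. Karp and Zhang (1995) described the
cost of Boolean evaluation by a $2$-type branching process and bounded its tails. For the
randomized algorithm of Snir (1985), Ali Khan and Neininger (2004) found an input that is
worst in stochastic order, and obtained mean, variance, limit law and tail bounds for it.
In Pearl's model, Ali Khan, Devroye and Neininger (2005) proved a limit law for the
{\em value} of the root. Neininger (2006) reports that this led to a conjecture on the
asymptotic distribution of the {\em cost} of alpha-beta pruning, without spelling the
conjecture out there. To our knowledge, neither a limit law for $C_h$ nor the order of its
variance has been established.

We have two main results. The first is the limit law $C_h/n^\gamma\to W$, with a
description of $W$ and of its tails (Theorems \ref{limit} and \ref{tails}). The second is
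that the optimality found by Pearl and Tarsi holds at all quantiles at once. Write
$X\preceq Y$ if $\Pb(X>x)\le\Pb(Y>x)$ for all $x$. There is a constant $\Lambda=\Lambda(m)$
such that in Pearl's model the cost $T$ of any algorithm that never errs satisfies
\[
C_h\preceq \Lambda T ,
\]
see Theorem \ref{opt}. The competing algorithm may be tailored to a particular deadline.
Given $\Lambda$ times as long, alpha-beta pruning is at least as likely to finish, however
close to $0$ or to $1$ that probability is.

The difficulty, compared with the Boolean case, lies in the deep cutoffs. The work done in
a subtree depends on values found arbitrarily far above it, so finitely many types do not
describe the search. We realize the trees of all heights on one probability space, in such a
way that the nodes visited at a given depth do not depend on the height. We then show that
nearly all windows shrink to the point $\xi$. It follows that each level of the search is
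about $R$ times as large as the preceding one, with a summable relative error.

Section 2 constructs this coupling and section 3 states the results. Section 4 collects
facts on the Boolean test contained in alpha-beta pruning, and section 5 develops the
estimates on windows. The results are proved in section 6. Section 7 treats SCOUT and
SSS$^*$. All constants depend only on $m$, and $K$ denotes a constant that may change from
line to line.

\section{A stationary input}

Nodes are finite words $u$ over $\{1,\dots,m\}$. The root is $o$, and $|u|$ is the depth of
$u$. We call $uj$ an elder sibling of $ui$ if $j<i$, and denote by ${\cal E}(u)$ the set of
elder siblings of $u$ and of its ancestors. For node values $V_w\in(0,1)$ put
\begin{align*}
A(u)&=\max\{V_w: w\in{\cal E}(u),\ |w|\text{ even}\},\\
B(u)&=\min\{V_w: w\in{\cal E}(u),\ |w|\text{ odd}\},
\end{align*}
with $\max\emptyset=0$ and $\min\emptyset=1$. We use the standard fact that alpha-beta
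pruning reads a leaf $u$ if and only if $A(u)<B(u)$; see Knuth and Moore (1975) and Baudet
(1978).

On $[0,1]$ define
\[
g(x)=1-x^m,\qquad f(x)=(1-x)^{1/m},\qquad \varphi(x)=1+x+\dots+x^{m-1}.
\]
The maps $f$ and $g$ are decreasing, inverse to each other, and fix $\xi$. Their powers
denote iterates, and we abbreviate $x_k=f^k(x)$. We have $R=\varphi(\xi)=\xi^{1-m}$. The
inequality of arithmetic and geometric means gives $R>m\xi^{(m-1)/2}=mR^{-1/2}$. Hence
\begin{equation}\label{R}
m^{2/3}<R<m .
\end{equation}

We label the infinite $m$-ary tree from the top. The label $U=U_o$ is uniform on $(0,1)$.
Given $U_u$, and independently for different $u$, we choose $\iota_u$ uniformly from
$\{1,\dots,m\}$. The child $u\iota_u$ gets the label $f(U_u)$, and the other children get
independent labels uniform on $(0,f(U_u))$. Thus
\begin{equation}\label{rec}
U_u=g\big(\max_i U_{ui}\big).
\end{equation}
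Let $\F_k$ be generated by the labels of depth at most $k$, and let $\Pb_y$ be the law of
the process started from $U=y$. Given $\F_k$, the subtrees rooted at the nodes $u$ of depth
$k$ are independent with laws $\Pb_{U_u}$. Moreover, $f(U)$ is distributed as the maximum
of $m$ independent uniform variables. So under $\Pb$ the children of the root have
independent uniform labels. By iteration, {\em under $\Pb$ any finitely many disjoint
subtrees are independent copies of the whole labeled tree}. This is an invariant recursive
tree process in the sense of Aldous and Bandyopadhyay (2005); for minimax recursions such
processes appear in Martin and Stasi\'nski (2020).

Put $V_u=g^{|u|}(U_u)$. By (\ref{rec}) these values obey the minimax rule. For each $h$,
those at depth $h$ are independent with a common continuous distribution. Cutting the tree
at depth $h$ therefore gives Pearl's model, for all $h$ simultaneously. We call this the
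{\em stationary input}.

A {\em window} is an open subinterval of $(0,1)$, a single point of $(0,1)$, or the empty
set. Starting from a window $I_o=I$, define
\begin{equation}\label{win}
I_{ui}=f(I_u)\cap\big(\max_{j<i}U_{uj},\,1\big),\qquad
N_h(I)=\#\{u:|u|=h,\ I_u\neq\emptyset\}.
\end{equation}
The inequality $x_{|w|}>U_w$ means $x>V_w$ for even $|w|$ and $x<V_w$ for odd $|w|$. Hence
$I_u=f^{|u|}(\{x\in I: A(u)<x<B(u)\})$, and so
\[
C_h=N_h((0,1)).
\]
The windows $I_u$ are increasing in $I$. If a superscript $(u)$ refers to the subtree rooted
at $u$, then for $0\le k\le h$
\begin{equation}\label{split}
N_h(I)=\sum_{|u|=k}N^{(u)}_{h-k}(I_u)\le\sum_{|u|=k}C^{(u)}_{h-k}.
\end{equation}

\section{Results}

Throughout, $m\ge2$ is fixed, $n=m^h$, and $C_h$ is the cost in Pearl's model. The products
\[
p(x)=\prod_{k=1,3,5,\dots}\frac{\varphi(x_k)}{R},\qquad
q(x)=\prod_{k=2,4,6,\dots}\frac{\varphi(x_k)}{R}
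\]
converge locally uniformly on $(0,1)$ by Lemma \ref{dyn} below, and $q$ is increasing. For
$I=(a,b)$ with $0\le a<b\le1$ we put
\[
c(I)=p(a)q(a)+\int_a^b p\,dq ,
\]
where the first term is read as $0$ if $a=0$. We begin with the mean, for which we refine
Pearl's result.

\begin{theo}\label{mean}
As $h\to\infty$,
\[
\E\, C_h=c\,n^\gamma+O\big(n^{(3\gamma-1)/2}\log n\big),\qquad
c=\int_0^1p\,dq\in[1,\infty).
\]
\end{theo}

The standard deviation has the same order as the mean.

\begin{theo}\label{var}
There is a constant $d\in(0,\infty)$ with $\mathrm{Var}\,C_h\sim d\,n^{2\gamma}$.
\end{theo}

In the limit law, the fixed-point equation is indexed by the label and the window of the
root.

\begin{theo}\label{limit}
There is a random variable $W$ with an infinitely differentiable density such that
\[
\frac{C_h}{n^\gamma}\longrightarrow W,\qquad h\to\infty,
\]
in distribution and with all moments. On the stationary input the convergence holds almost
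surely and in $L^r$ for all $r<\infty$.

The law of $W$ is $\int_0^1\mu(y,(0,1))\,dy$. Here $\mu(y,I)$, for $y\in(0,1)$ and open
windows $I$, is the unique measurable family of distributions with the following
properties.
\begin{enumerate}
\item[(i)] The second moments are bounded, $\mu(y,\emptyset)$ is the point mass at $0$, and
$\int_0^1\mu(y,I)\,dy$ has mean $c(I)$ for $I\ne\emptyset$.
\item[(ii)] $\mu(y,I)$ is the law of $(X_1+\dots+X_m)/R$, where $U_1,\dots,U_m$ are drawn
under $\Pb_y$, the windows $I_1,\dots,I_m$ are given by (\ref{win}), and conditionally on
these the $X_i$ are independent with laws $\mu(U_i,I_i)$.
\end{enumerate}
\end{theo}

The tails are governed by the exponents
\[
\kappa=\frac1{1-\gamma},\qquad \kappa'=\frac{1}{2\gamma-1},
\]
see Table 1. The cost always lies between $m^{\lfloor h/2\rfloor}$ and $n$, so the
restrictions in the following lower bounds are necessary, apart from the value of $L$.

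\begin{theo}\label{tails}
There are constants $\ell,L,t_0>0$ such that for all $h$ and all $t\ge t_0$
\[
\Pb(C_h>t\,n^\gamma)\le e^{-\ell t^\kappa},\qquad
\Pb(C_h\le n^\gamma/t)\le e^{-\ell t^{\kappa'}},
\]
and for all $h$ and all $t\ge1$
\begin{align*}
\Pb(C_h>t\,n^\gamma)&\ge e^{-L t^\kappa}&&\text{if } t\,n^\gamma<n,\\
\Pb(C_h\le n^\gamma/t)&\ge e^{-L t^{\kappa'}}&&\text{if } n^\gamma/t\ge L\sqrt n .
\end{align*}
In particular, $-\log\Pb(W>t)=\Theta(t^\kappa)$ and
$-\log\Pb(W\le1/t)=\Theta(t^{\kappa'})$ as $t\to\infty$.
\end{theo}

We now compare with other algorithms. An algorithm is {\em exact} if it returns the value of
the root on every input. It may be randomized and may read the leaves in any adaptive order.

Consider first a Boolean tree in NAND form, in which a node has the bit $1$ if and only if
some child has the bit $0$. The algorithm SOLVE evaluates the children recursively from left
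to right and stops at the first $0$. On independent, identically distributed bits its cost
has the same law as that of Snir's algorithm.

\begin{pro}\label{mgf}
Let the leaves of a complete $m$-ary NAND tree carry independent Bernoulli$(x)$ bits,
$0<x<1$. Let $S$ be the cost of SOLVE and $T$ the cost of any exact algorithm. Then
\[
\E\, z^T\ge\E\, z^S\quad\text{for }z\ge1,\qquad\quad
\E\, z^T\le\E\, z^S\quad\text{for }0<z\le1 .
\]
\end{pro}

Differentiating at $z=1$ recovers Tarsi's theorem $\E\, T\ge\E\, S$ for these trees. The
other values of $z$ give control of the tails and lead to our second main result.

\begin{theo}\label{opt}
There is a constant $\Lambda$, depending only on $m$, such that for every $h$ the cost $T$
of every exact algorithm in Pearl's model satisfies $C_h\preceq\Lambda T$.
\end{theo}

One cannot take $\Lambda=1$, because SSS$^*$ never reads more leaves than alpha-beta pruning
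and sometimes reads fewer (Stockman 1979). We do not determine the best $\Lambda$.

\section{The critical Boolean test}

Give the node $u$ the bit $1$ if $U_u<\xi$ and the bit $0$ otherwise. By (\ref{rec}) these
bits almost surely obey the NAND rule, and those of any one depth are independent
Bernoulli$(\xi)$. By (\ref{win}), the cost of SOLVE on them is
\[
S_h=N_h(\{\xi\})\le C_h .
\]
This is the generation size of a $2$-type branching process as in Karp and Zhang (1995). We
need some simple facts about it.

The node $i_1\dots i_h$ is visited with probability $\prod_k\xi^{i_k-1}$, so
$\E\, S_h=R^h$. The first child of a visited node is visited, so $S_h\ge S_{h-1}$. Let
$s_h(b)$ be the mean of $S_h$ given that the root has the bit $b$. Then
$s_h(0)=m\,s_{h-1}(1)\le m\,s_h(1)$, and hence $R^h\le m\,s_h(1)$. This in turn gives
$s_h(0)\ge R^{h-1}$. Therefore
\begin{equation}\label{smean}
s_h(b)\ge R^h/m,\qquad b=0,1,\quad h\ge0.
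\end{equation}
The bits at depth $k$ determine which nodes of that depth are visited. Given these bits, the
variables $S^{(u)}_{h-k}$ with $|u|=k$ are independent, and $S_h$ is their sum over the
visited $u$.

Finally we recall two standard properties of a NAND tree of height $k$. Every exact
algorithm reads at least $m^{\lfloor k/2\rfloor}$ leaves on every input. Every deterministic
exact algorithm reads all $m^k$ leaves on some input. Since $\xi>1/2$, the cost $T$ of any
exact algorithm on Bernoulli$(\xi)$ bits satisfies
\begin{equation}\label{extreme}
T\ge m^{\lfloor k/2\rfloor},\qquad \Pb(T=m^k)\ge(1-\xi)^{m^k}.
\end{equation}
This applies in particular to $S_k$.

\section{The evolution of the windows}

Put $\sigma=\sqrt{R/m}<1$ and $\eta=\sigma R$. By (\ref{R}) we have $\sqrt m<\eta<R$, and
$\eta^h=n^{(3\gamma-1)/2}$. Let $p_h(x)$ and $q_h(x)$ be the products of $\varphi(x_k)$ over
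the odd and over the even $k\in\{1,\dots,h\}$, respectively.

\begin{lem}\label{dyn}
The series $\sum_k|\log(\varphi(x_k)/R)|$ converges locally uniformly on $(0,1)$, and
$x_k\to\xi$ there. For all $x\in[0,1]$ and $k\ge0$,
\begin{equation}\label{key}
|x_k-\xi|\;p_k(x)\,q_k(x)\le K\eta^k .
\end{equation}
\end{lem}

\pf{Proof} Let $\lambda(t)=\log(t/(1-t))$ and $\rho(t)=|\lambda(t)-\lambda(\xi)|$, with
$\rho(0)=\rho(1)=\infty$. In the coordinate $\lambda$, the derivative of $g$ at $t$ equals
$-m/\varphi(t)$. We have $\varphi\le m$, and $\varphi(t)\varphi(g(t))\le mR$ because one of
$t$, $g(t)$ is at most $\xi$. Hence
\begin{equation}\label{expand}
\rho(g(t))\ge\rho(t),\qquad\rho(g^2(t))\ge\sigma^{-2}\rho(t).
\end{equation}
Differentiation in the same coordinate gives $|t-\xi|\le\rho(t)$ and
$|\log(\varphi(t)/R)|\le m\rho(t)$. By (\ref{expand}) we have
$\rho(x_k)\le\sigma^{k-1}\rho(x)$, which proves the first two assertions.

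As $t$ tends to $0$ or $1$, $\varphi(t)\varphi(g(t))$ tends to $m<\eta^2$. Choose $\rho_0$
such that $\varphi(t)\varphi(g(t))\le\eta^2$ whenever $\rho(t)>\rho_0$. Now let $t=x_k$, so
that $p_k(x)q_k(x)=\prod_{j=0}^{k-1}\varphi(g^j(t))$. By (\ref{expand}), the indices $j<k$
with $\rho(g^j(t))\le\rho_0$ form an initial segment $0\le j<\tau$, and on it
$\rho(g^j(t))\le\rho_0\sigma^{\tau-j-2}$. So the first $\tau$ factors have product at most
$KR^\tau$, and $|t-\xi|\le K\sigma^\tau$. The other factors, taken in pairs, have product at
most $m\eta^{k-\tau}$. Since $\sigma R=\eta$, we obtain (\ref{key}). \done

The next lemma is the main step towards the limit law.

\begin{lem}\label{conv}
For each window $I$, the sequence $N_h(I)/R^h$ converges almost surely to an integrable
limit $W(I)$. Uniformly in $I$,
\begin{equation}\label{rate}
\E\,|N_h(I)/R^h-W(I)|\le K(h+1)\sigma^h .
\end{equation}
\end{lem}

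\pf{Proof} For $u=i_1\dots i_k$ the subtrees rooted in ${\cal E}(u)$ are disjoint. So $A(u)$
and $B(u)$ are independent, and for $0\le x<1$
\begin{equation}\label{AB}
\Pb(A(u)\le x)=\prod_{j\text{ even}}x_j^{\,i_j-1},\qquad
\Pb(B(u)>x)=\prod_{j\text{ odd}}x_j^{\,i_j-1}.
\end{equation}
Let $\psi(x)=|x_k-\xi|$. Summing over $u$, as in Baudet's formula for the mean, we get
\[
\E\sum_{|u|=k}\psi(A(u)){\bf 1}_{\{A(u)<B(u)\}}
=\psi(0)p_k(0)q_k(0)+\int_0^1\psi\,p_k\,q_k\;d\log q_k .
\]
The function $\log q_k$ is increasing with values in $[0,k\log m]$. By (\ref{key}) the right
side is at most $K(k+1)\eta^k$. Exchanging the roles of $p_k$ and $q_k$ and of the endpoints
$0$ and $1$ gives the same bound with $\psi(B(u))$. For every $I$, the window $I_u$ lies
between $f^k(A(u))$ and $f^k(B(u))$. Hence
\begin{equation}\label{shrink}
\E\sum_{|u|=k,\ I_u\ne\emptyset}|\inf I_u-\xi|\le K(k+1)\eta^k .
\end{equation}

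Now expose the subtrees rooted at depth $k$ from left to right, and let ${\cal H}_u$ be
generated by those strictly to the left of $u$. By (\ref{rec}), $I_u$ is
${\cal H}_u$-measurable, while the subtree at $u$ is independent of ${\cal H}_u$. Let
$\nu_u$ be the number of children of $u$ with nonempty window. If $I_u\ne\emptyset$, then
$I_{ui}\neq\emptyset$ if and only if $U_{uj}<f(\inf I_u)$ for all $j<i$. On this event,
therefore,
\[
\E[\nu_u\mid{\cal H}_u]=\varphi(f(\inf I_u)).
\]
Since $N_{k+1}(I)=\sum_{|u|=k}\nu_u$, we obtain
\begin{equation}\label{incr}
\begin{split}
N_{k+1}(I)-RN_k(I)={}&\sum_{|u|=k}\big(\nu_u-\E[\nu_u\mid{\cal H}_u]\big)\\
&+\sum_{|u|=k,\ I_u\ne\emptyset}\big(\varphi(f(\inf I_u))-R\big).
\end{split}
\end{equation}
The terms of the first sum are martingale differences. This sum thus has mean zero and
second moment at most $m^2\,\E\, C_k$. The function $\varphi\circ f$ is bounded and is
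differentiable at $\xi$, so $|\varphi(f(t))-R|\le K|t-\xi|$. By (\ref{shrink}), the second
sum has $L^1$ norm at most $K(k+1)\eta^k$.

Taking expectations in (\ref{incr}) with $I=(0,1)$ shows that $\E\, C_k/R^k$ has summable
increments, whence $\E\, C_k\le KR^k$. As $\sqrt R<\eta$, it now follows that
\[
\E\,\big|N_{k+1}(I)/R^{k+1}-N_k(I)/R^k\big|\le K(k+1)\sigma^k .
\]
Summation over $k$ proves the lemma. \done

We also need moment bounds that hold however extreme the label of the root is.

\begin{lem}\label{mom}
There are constants $K_0$ and $\delta\in(0,1]$ such that for all $y\in(0,1)$ and $h\ge0$
\[
\E_y\, C_h\le K_0R^h,\qquad\E_y\exp(\delta C_h/R^h)\le2 .
\]
\end{lem}

\pf{Proof} Let $a_h=\sup_x\E[C_h\mid U<x]$ and $b_h=\sup_x\E[C_h\mid U>x]$, with
$x\in(0,1)$. We use (\ref{split}) with $k=1$. The event $U>x$ says that $U_i<x_1$ for all
$i$, so $b_h\le m\,a_{h-1}$.

If $x\ge\xi$, then $\E[C_h\mid U<x]\le\E\, C_h/\xi$. If $x<\xi$, we split the event $U<x$
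according to the first $i$ with $U_i>x_1$. The subtree at $i$ contributes at most $b_{h-1}$.
The earlier subtrees are each conditioned on an event of probability $x_1>\xi$, and the
later ones are not conditioned. In both cases we arrive at
\[
a_h\le m\,a_{h-2}+KR^h .
\]
Since $m<R^2$, this gives $a_h\le KR^h$. The definition of $\Pb_y$ yields
\[
\sup_y\E_y\,C_h\le\sup_y\E_y\,C_{h-1}+(m-1)a_{h-1},
\]
and the first assertion follows.

For the second we estimate the moment generating function inductively, as Ali Khan and
Neininger (2004) do in the Boolean case. Put $s=\delta R^{-h}$,
$M_r(y,I)=\E_y\,e^{sN_r(I)}-1$ and $\varepsilon_r=\sup_{y,I}M_r(y,I)$. Conditioning on
$\F_1$ gives
\begin{align*}
M_r(y,I)&=\E_y\Big[\prod_{i=1}^m\big(1+M_{r-1}(U_i,I_i)\big)-1\Big]\\
&\le(1+\varepsilon_{r-1})^m\;\E_y\sum_{i=1}^mM_{r-1}(U_i,I_i).
\end{align*}
As $M_0(y,I)\le2sN_0(I)$, induction shows that
$M_r(y,I)\le2s\,\E_yN_r(I)\prod_{j<r}(1+\varepsilon_j)^m$. Hence
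\[
\varepsilon_r\le2K_0\delta R^{r-h}\exp\Big(m\sum_{j<r}\varepsilon_j\Big).
\]
Choose $\delta\le1$ with $4K_0\delta\le1$ and $\exp(4mK_0\delta/(R-1))\le2$. A second
induction gives $\varepsilon_r\le4K_0\delta R^{r-h}$ for $r\le h$, so $\varepsilon_h\le1$.
\done

The variables $C^{(u)}_{h-k}$ in (\ref{split}) are independent under $\Pb$. Lemma \ref{mom}
therefore implies
\begin{equation}\label{up}
\E\exp\big(\delta R^{k-h}C_h\big)\le2^{m^k},\qquad0\le k\le h .
\end{equation}

\section{Proofs}

We treat the mean first, then the tails and optimality. The limit law comes last, since the
smoothness of its density uses a tail estimate.

\pf{Proof of Theorem \ref{mean}} By (\ref{rate}) the expansion holds with
$c=\E\, W((0,1))$, and $c\ge1$ because $\E\, C_h\ge\E\, S_h=R^h$. It remains to show that
$\E\, W(I)=c(I)$ for $I=(a,b)$. From (\ref{AB}),
\[
\E\, N_h(\{a\})=p_h(a)q_h(a),\qquad
\E\, N_h((a,b))=p_h(a)q_h(a)+\int_a^bp_h\,dq_h .
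\]
The continuous monotone functions $p_h/R^{\lceil h/2\rceil}$ and
$q_h/R^{\lfloor h/2\rfloor}$ converge locally uniformly to $p$ and $q$. This settles the case
$0<a<b<1$.

By (\ref{rate}), both expectations, divided by $R^h$, converge uniformly in $a$ and $b$.
Thus $\E\, W((a,b))$ is continuous on $0\le a<b\le1$. For the same reason
$p(a)q(a)\to\lim_h p_h(0)q_h(0)/R^h$ as $a\downarrow0$, and this limit is $0$ since
$p_h(0)q_h(0)=m^{\lceil h/2\rceil}$. The cases $a=0$ and $b=1$ follow. \done

\pf{Proof of Proposition \ref{mgf}} We contract the tree from the bottom, one gate at a
time. Saks and Wigderson (1986) used this scheme for expected costs; here it is applied to
multiplicative weights. We may assume that the algorithm is a deterministic decision tree
that repeats no query. Let first $z\ge1$.

Consider any NAND tree in which each leaf has a positive weight for either answer, the two
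weights having sum at least $1$. For a decision tree $D$, let $|D|$ be the sum, over its
complete paths, of the product of the weights of the answers on the path. With weight
$(1-x)z$ for the answer $0$ and $xz$ for the answer $1$ we have $|D|=\E\, z^T$.

Let $v$ be a node whose $m$ children are leaves, all with weight $\alpha$ for $0$ and
$\beta$ for $1$. Contract $v$ to a leaf with weight $\alpha\varphi(\beta)$ for $1$ and
$\beta^m$ for $0$, where $\varphi(\beta)=1+\dots+\beta^{m-1}$. The condition on the weights
is preserved, because
\[
\alpha\varphi(\beta)+\beta^m-1=(\alpha+\beta-1)\varphi(\beta).
\]
We claim that for every exact $D$ there is an exact $D'$ for the contracted tree with
$|D'|\le|D|$.

Suppose that $D$ reads a child of $v$ after another child has returned $0$. The answer does
not affect the root. So we may replace this query by either of its two continuations $D^0$
and $D^1$. Since $\alpha|D^0|+\beta|D^1|\ge\min(|D^0|,|D^1|)$, one of the choices does not
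increase $|D|$. We may thus assume that no such query occurs.

On each path, the answers at the children of $v$ then form a word $1^{i-1}0$ with
$1\le i\le m$ or a word $1^i$ with $0\le i\le m$. Let $Y_i$ and $Z_i$, respectively, be the
total weight of these paths when the factors from the children of $v$ are omitted. Then
\[
|D|=\sum_{i=1}^m\alpha\beta^{i-1}Y_i+\sum_{i=0}^m\beta^iZ_i .
\]
For $1\le j\le m$ define a decision tree $D_j$ for the contracted tree by simulating $D$.
The first $j-1$ queries to children of $v$ are answered by $1$, without reading anything. At
the $j$-th such query, $D_j$ reads $v$. If $v=1$, it answers $0$. If $v=0$, it answers this
query and all later queries to children of $v$ by $1$. In every case, including the case
that $v$ is never read, the answers extend to an assignment of the children that gives $v$
its true bit. So $D_j$ is exact, and
\[
|D_j|=\alpha\varphi(\beta)Y_j+\sum_{i<j}Z_i+\beta^m\sum_{i\ge j}Z_i .
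\]
In $\sum_j\beta^{j-1}|D_j|$ the coefficient of $Z_i$ is
\[
\sum_{j=i+1}^m\beta^{j-1}+\beta^m\sum_{j=1}^{i}\beta^{j-1}=\beta^i\varphi(\beta).
\]
Therefore
\[
|D|=\sum_{j=1}^m\frac{\beta^{j-1}}{\varphi(\beta)}\,|D_j| .
\]
This is a convex combination, and the claim follows.

Now contract the whole tree, level by level. By induction, the weight of a contracted node
for the answer $b$ is the expectation of $z$ raised to the cost of SOLVE at that node, taken
on the event that the node has the bit $b$. At the end a single leaf remains. An exact
decision tree must read it, and then has weight $\E\, z^S$. Hence $\E\, z^S\le\E\, z^T$.

For $z\le1$ the two weights of each leaf have sum at most $1$. The same argument applies
with the inequalities reversed and with $\max$ in place of $\min$. \done

The proposition gives tail bounds for all algorithms. We obtain the exponents by cutting the
tree at a suitable depth, as is usual for branching processes; cf.~Biggins and Bingham
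(1993).

\begin{lem}\label{all}
There are constants $\ell,L,t_0>0$ such that the cost $T$ of every exact algorithm in
Pearl's model satisfies $T\ge m^{\lfloor h/2\rfloor}$ almost surely, and
\begin{align}
\Pb(T>tR^h)&\ge e^{-Lt^\kappa}&&\text{for }t\ge1\text{ with }tR^h<n,\label{allr}\\
\Pb(T\le R^h/t)&\le e^{-\ell t^{\kappa'}}&&\text{for }t\ge t_0.\label{alll}
\end{align}
\end{lem}

\pf{Proof} For a threshold $\theta$, give a node of even depth the bit $1$ if its value is
below $\theta$, and a node of odd depth the bit $1$ if its value is above $\theta$. These
bits almost surely obey the NAND rule. Choose $\theta$ so that the leaf bits are
Bernoulli$(\xi)$. A Boolean algorithm can simulate the given algorithm by drawing each
requested leaf value from its conditional law given the bit. So we may regard $T$ as the cost
of an exact randomized algorithm for the bits of section 4. In particular, (\ref{extreme})
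and Proposition \ref{mgf} apply.

{\em Right tail.} Fix an integer $r\ge1$ with $\delta R^r/(2m)+\log(1-\xi)\ge2$. Let $k$ be
the least integer with $(m/R)^k\ge m^rt$. Then $k\ge r$, and $m^k\le Kt^\kappa$ since
$(m/R)^\kappa=m$. If $k>h$, then (\ref{allr}) follows from $\Pb(T=n)\ge(1-\xi)^n$.

So let $k\le h$, and put $j=k-r$ and $s=\delta R^{k-h}/2$. With probability at least
$(1-\xi)^{m^j}$, SOLVE visits all nodes of depth $j$. Conditioning on the bits at that
depth, Jensen's inequality and (\ref{smean}) give
\[
\E\, e^{sS_h}\ge(1-\xi)^{m^j}\exp\big(s\,m^{j-1}R^{h-j}\big)\ge\exp(2m^j).
\]
Let $x=tR^h$, so that $sx\le tR^k\le m^j$. Run the given algorithm for at most $x$ queries,
and run SOLVE if it has not finished by then. This is an exact algorithm of cost at most
$x+S_h{\bf 1}_{\{T>x\}}$. By Proposition \ref{mgf}, the Cauchy--Schwarz inequality and
(\ref{up}),
\[
\exp(2m^j)\le\E\, e^{sS_h}\le e^{sx}\Big(1+\big(\Pb(T>x)\,2^{m^k}\big)^{1/2}\Big).
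\]
As $\exp(m^j)>2$, we get $\Pb(T>x)\ge2^{-m^k}$, which proves (\ref{allr}).

{\em Left tail.} Let $k\le h$. Given the bits at depth $k$, the variables
$X_u=S^{(u)}_{h-k}/R^{h-k}$ are independent. Their conditional means are at least $1/m$ by
(\ref{smean}), and their conditional second moments are bounded by Lemma \ref{mom}. From
$e^{-v}\le1-v+v^2/2$ for $v\ge0$ we obtain a constant $\delta'>0$ such that the conditional
mean of $e^{-\delta'X_u}$ is at most $e^{-\delta'/(2m)}$. At least $m^{k/2-1}$ nodes of depth
$k$ are visited. With Proposition \ref{mgf} it follows that
\[
\E\exp(-\delta'R^{k-h}T)\le\E\exp(-\delta'R^{k-h}S_h)
\le\exp\Big(-\frac{\delta'm^{k/2}}{2m^2}\Big).
\]
For $t\ge4m^2$ let $k$ be the largest integer with $(R/\sqrt m)^k\le t/(4m^2)$. If $k>h$,
then $R^h/t<m^{\lfloor h/2\rfloor}$ and the probability in (\ref{alll}) is zero. Otherwise
Markov's inequality bounds it by $\exp(-\delta'm^{k/2}/(4m^2))$. Since
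$(R/\sqrt m)^{\kappa'}=\sqrt m$, we have $m^{k/2}\ge t^{\kappa'}/K$, and (\ref{alll})
follows. \done

\pf{Proof of Theorem \ref{tails}} Alpha-beta pruning is exact, so Lemma \ref{all} gives two
of the four bounds.

For the upper bound on the right tail, let $t\ge1/\delta$ and let $k$ be the largest integer
with $(m/R)^k\le\delta t$. Then $m^k\ge t^\kappa/K$. If $k>h$, then $tR^h\ge n$ and the
probability is zero. Otherwise (\ref{up}) gives
\[
\Pb(C_h>tR^h)\le2^{m^k}\exp(-\delta tR^k)\le(2/e)^{m^k}.
\]

For the lower bound on the left tail we make the top of the search equal to the minimal tree
of Knuth and Moore (1975). Start from $I=(0,1)$. Call a node with nonempty window {\em full}
if $I_u=(0,1)$, {\em low} if $U_u\le\inf I_u$, and {\em high} if $U_u\ge\sup I_u$. From
(\ref{win}) we read off three rules. A full node with $\iota_u=1$ has a full first child and
$m-1$ low children. A low node with $\iota_u=1$ has a high first child, and its other
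children have empty windows. A high node has $m$ low children.

These rules generate a fixed tree with $m^{\lceil j/2\rceil}+m^{\lfloor j/2\rfloor}-1$ nodes
at depth $j$. Consider the event that $\iota_u=1$ at all its nodes of depth less than $k$.
This event belongs to $\F_k$ and has $\Pb_y$-probability at least $\exp(-Km^{k/2})$. On it we
have $C_k\le Km^{k/2}$. Moreover, $\E_y[C_h\mid\F_k]\le K_0R^{h-k}C_k$ by Lemma \ref{mom}.
Markov's inequality gives a constant $K_1\ge1$ with
\[
\Pb_y\big(C_h\le K_1m^{k/2}R^{h-k}\big)\ge\tfrac12\exp(-Km^{k/2}),\qquad0\le k\le h.
\]
Take the least $k$ with $(R/\sqrt m)^k\ge K_1t$. Then $m^{k/2}\le Kt^{\kappa'}$, and $k\le h$
if $R^h/t\ge K_1\sqrt n$. Hence, for $L$ large enough and all $y$,
\begin{equation}\label{lefty}
\Pb_y(C_h\le R^h/t)\ge e^{-Lt^{\kappa'}}\qquad\text{if }t\ge1\text{ and }R^h/t\ge L\sqrt n .
\end{equation}
Integration over $y$ gives the last bound. The statements on $W=W((0,1))$ follow by letting
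$h\to\infty$ and using Lemma \ref{conv}. \done

\pf{Proof of Theorem \ref{opt}} Take constants that serve both Theorem \ref{tails} and Lemma
\ref{all}, and increase $t_0$ so that $t_0\ge\max(1,L\sqrt m,L/\ell)$. As
$\kappa,\kappa'>1$, both $\ell t_0^\kappa$ and $\ell t_0^{\kappa'}$ are at least $L$. Put
$\Lambda=t_0^2$. We show that $\Pb(C_h>\Lambda x)\le\Pb(T>x)$ for all $x>0$. We may assume
$\Lambda x<n$ and $x\ge m^{\lfloor h/2\rfloor}$, since otherwise the left side is $0$ or the
right side is $1$.

If $t:=t_0x/R^h\ge1$, then $tR^h<n$, and
\[
\Pb(C_h>\Lambda x)\le e^{-\ell(t_0t)^\kappa}\le e^{-Lt^\kappa}\le\Pb(T>t_0x)\le\Pb(T>x).
\]
Otherwise put $t:=R^h/(t_0x)>1$. Then $R^h/t=t_0x\ge L\sqrt n$, and
\[
\Pb(T\le x)\le e^{-\ell(t_0t)^{\kappa'}}\le e^{-Lt^{\kappa'}}\le\Pb(C_h\le t_0x)
\le\Pb(C_h\le\Lambda x).
\]
This proves the theorem. \done

\pf{Proof of Theorem \ref{limit}} Lemma \ref{conv} gives almost sure convergence to
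$W=W((0,1))$. Lemma \ref{mom} then gives convergence in every $L^r$.

{\em Existence of $\mu$.} Fix $y$ and a window $I$. Under $\Pb_y$, follow the children
$u\iota_u$ from the root. The node of this path at depth $j$ has the label $y_j$. Given the
path, the subtrees branching off it are independent. Those rooted at depth $j$ have the law
$\Pb(\,\cdot\mid U<y_j)$, whose density with respect to $\Pb$ is at most $1/y_j$. The window
at the root of such a subtree is independent of that subtree. By (\ref{rate}), the
contribution of each of them to $N_h(I)/R^h$ converges in $L^1(\Pb_y)$. By Lemma \ref{mom},
the subtree rooted on the path at depth $k$ contributes at most $K_0R^{-k}$ in mean,
uniformly in $h\ge k$. So $N_h(I)/R^h$ is a Cauchy sequence in $L^1(\Pb_y)$.

Let $\mu(y,I)$ be the law of its limit. Then $W(I)$ has the law $\int_0^1\mu(y,I)\,dy$. By
Lemma \ref{mom}, each moment of $\mu(y,I)$ is bounded in $y$ and $I$. Together with
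$\E\, W(I)=c(I)$ this gives (i). Letting $h\to\infty$ in (\ref{split}) with $k=1$ gives (ii).

{\em Uniqueness.} Let $\Delta(y,I)$ be the difference of the means of two solutions, and put
$G(x,I)=\int_0^x\Delta(y,I)\,dy$. These functions are bounded, $G(1,I)=0$, and
\begin{equation}\label{lin}
\Delta(y,I)=R^{-1}\sum_{i=1}^m\E_y\,\Delta(U_i,I_i).
\end{equation}
Integrate (\ref{lin}) over $y>x$, that is, over the event that all $U_i$ are below $x_1$. In
the $i$-th term we integrate first over $U_i$, on which $I_i$ does not depend. This gives
\[
\sup_I|G(x,I)|\le\frac{m\,x_1^{m-1}}{R}\,\sup_I|G(x_1,I)| .
\]
Since $m\,x_k^{m-1}/R\to m/R^2<1$, iteration shows that $G=0$. Consequently, given
$\iota_o$, the terms with $i\ne\iota_o$ in (\ref{lin}) have mean zero. So
$\sup|\Delta|\le\sup|\Delta|/R$, and $\Delta=0$.

By iterating (ii), any solution $\mu(y,I)$ is the law under $\Pb_y$ of
\begin{equation}\label{iter}
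R^{-k}\sum_{|u|=k}X_u ,
\end{equation}
where given $\F_k$ the $X_u$ are independent with laws $\mu(U_u,I_u)$. The expected
conditional variance of (\ref{iter}) is at most $KR^{-2k}\,\E_y\,C_k$, which tends to zero.
Its conditional mean is the same for both solutions. Hence the solutions agree.

{\em Density.} Let $Y$ be the set of $y$ for which $\mu(y,\{\xi\})$ has mean at least
$1/(2m)$. By (\ref{smean}), $Y$ has positive measure both in $(0,\xi)$ and in $(\xi,1)$. Let
$y\in Y$ and $\xi\in I$, and let $X$ have the law $\mu(y,I)$. Then $\E\, X\ge1/(2m)$, while
$\Pb(X\le1/(4m))$ is bounded below by (\ref{lefty}). So the variance of $X$ is bounded below,
uniformly in such $y$ and $I$. Its third moment is bounded above. Taylor's formula gives
constants $s_0>0$ and $\vartheta\in(0,1)$ with
\[
|\E\, e^{isX}|\le\vartheta\qquad\text{for }s_0/R\le|s|\le s_0 .
\]
For $|s|\ge s_0$ choose $k\ge0$ with $s_0/R\le|s|R^{-k}\le s_0$. By (\ref{iter}) we have
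$|\E\, e^{isW}|\le\E\,\vartheta^{J}$, where $J$ counts the nodes $u$ of depth $k$ that are
visited by the test of section 4 and have $U_u\in Y$. Given the bits at depth $k$, the labels
at that depth are independent and uniform on $(0,\xi)$ or on $(\xi,1)$. By (\ref{extreme}),
$J$ dominates a binomial variable with $m^{\lfloor k/2\rfloor}$ trials and a fixed positive
success probability. Hence
\[
|\E\, e^{isW}|\le\exp\big(-|s|^{1/(2\gamma)}/K\big),\qquad|s|\ge s_0 .
\]
By Fourier inversion, $W$ has an infinitely differentiable density. \done

\pf{Proof of Theorem \ref{var}} By Theorem \ref{limit},
$\mathrm{Var}\,C_h/n^{2\gamma}\to d=\mathrm{Var}\,W<\infty$. Since $W$ has a density, $d>0$.
\done

\section{SCOUT and SSS$^*$}

The stationary input also yields limit laws for two classical competitors of alpha-beta
pruning.

SCOUT (Pearl 1980) evaluates a node by first evaluating its first child. For each further
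child it tests with SOLVE whether that child is better than the best one so far, and it
evaluates the child only in this case. We count repeated readings of a leaf.

For SSS$^*$ (Stockman 1979), with ties in merit broken from the left, we use the criterion of
Roizen and Pearl (1983) for distinct leaf values. A leaf $u$ with $B(u)=1$ is always read.
Otherwise let $w\in{\cal E}(u)$ attain the minimum $B(u)$. Then $u$ is read if and only if
$A(u)<B(u)$ and, at each maximizing node above $w$, all children off the path to $w$ have
values below $V_w$.

\begin{theo}
On the stationary input, the costs of SCOUT and of SSS$^*$, divided by $n^\gamma$, converge
in $L^1$. The limits are almost surely positive and have unbounded support. In particular, in
Pearl's model the normalized costs of the three algorithms converge jointly in distribution.
\end{theo}

\pf{Proof} We show that almost surely both costs have the form
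\begin{equation}\label{form}
r_h+\sum_{j=1}^h\ \sum_{(w,w')}\chi_{w,w'}\,N^{(w')}_{h-j}(\{U_w\}),
\qquad r_h\ge0,\quad\E\, r_h=o(R^h).
\end{equation}
The inner sum runs over the pairs of depth $j$ in which $w$ is an elder sibling of $w'$. The
$\chi_{w,w'}$ are $\F_j$-measurable indicators that do not depend on $h$, and
$e_j=\E\sum_{(w,w')}\chi_{w,w'}$ satisfies $\sum_je_jR^{-j}<\infty$.

This suffices for convergence. Each term, divided by $R^h$, converges in $L^1$ by
(\ref{rate}), since $U_w$ is independent of the subtree at $w'$. By Lemma \ref{mom}, the
terms of depth $j$ contribute at most $K_0e_jR^{-j}$ in mean, uniformly in $h$.

For SCOUT, $\chi_{w,w'}=1$ if the parent is evaluated and $w$ has the largest label among the
elder siblings of $w'$, and $r_h$ is the number of evaluated leaves. A node is evaluated if
it and each of its ancestors has a larger label than all its own elder siblings. The relative
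orders of the children at different nodes are independent and uniform. So the mean number of
evaluated nodes of depth $j$ is $H_m^j$, where $H_m=\sum_{i\le m}1/i$. From
$1/i\le i^{2/3}-(i-1)^{2/3}$ and (\ref{R}) we get $H_m\le m^{2/3}<R$, as required.

For SSS$^*$, let $r_h=m^{\lfloor h/2\rfloor}$ count the leaves with $B(u)=1$, and group the
other leaves by the node $w$ that attains $B(u)$. Almost surely, a leaf $u$ belongs to the
group of a node $w$ of odd depth and has $A(u)<B(u)$ exactly if the following three
conditions hold. First, $U_w\in I_w$, for the windows started from $(0,1)$. Second, $u$ lies
in the subtree of a younger sibling $w'$ of $w$, and the siblings between them have labels
below $U_w$. Third, $u$ is counted by $N^{(w')}_{h-|w|}(\{U_w\})$. The remaining condition of
Roizen and Pearl is $\F_{|w|}$-measurable. This gives (\ref{form}) with
$\chi_{w,w'}\le{\bf 1}_{\{U_w\in I_w\}}$. Since $U_w$ is uniform and independent of $I_w$,
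(\ref{AB}) and (\ref{key}) yield
\begin{align*}
e_j&\le m\int_0^1p_j(g^j(t))\,q_j(g^j(t))\,dt\\
&\le m\int_0^1\min\Big(m^j,\frac{K\eta^j}{|t-\xi|}\Big)\,dt\le K(j+1)\eta^j ,
\end{align*}
so that $\sum_je_jR^{-j}<\infty$.

Both algorithms are exact. By Theorem \ref{opt}, each limit therefore dominates $W/\Lambda$
in stochastic order, and so it is positive with unbounded support. \done

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}\hline
$m$&2&3&4&5&10\\ \hline
$R$&1.62&2.15&2.63&3.08&5.06\\ \hline
$\gamma$&0.694&0.696&0.697&0.699&0.704\\ \hline
$\kappa$&3.27&3.29&3.31&3.32&3.38\\ \hline
$\kappa'$&2.57&2.55&2.53&2.51&2.45\\ \hline
\end{tabular}
\end{center}
Table 1: {\em The branching factor $R$, the growth exponent $\gamma$, and the tail exponents
of Theorem \ref{tails}, rounded.}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
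\item Aldous, D.~J. and Bandyopadhyay, A. (2005). A survey of max-type recursive
distributional equations. {\em Ann. Appl. Probab.} 15, 1047--1110.
\item Ali Khan, T., Devroye, L. and Neininger, R. (2005). A limit law for the root value of
minimax trees. {\em Electron. Comm. Probab.} 10, 273--281.
\item Ali Khan, T. and Neininger, R. (2004). Probabilistic analysis for randomized game tree
evaluation. {\em Mathematics and Computer Science III}, Birkh\"auser, 163--174.
\item Baudet, G.~M. (1978). On the branching factor of the alpha-beta pruning algorithm.
{\em Artificial Intelligence} 10, 173--199.
\item Biggins, J.~D. and Bingham, N.~H. (1993). Large deviations in the supercritical
branching process. {\em Adv. Appl. Probab.} 25, 757--772.
\item Boige, R., Boumaza, A. and Scherrer, B. (2025). AlphaBeta is not as good as you think:
a simple class of synthetic games for a better analysis of deterministic game-solving
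algorithms. arXiv:2506.21996.
\item Fuller, S.~H., Gaschnig, J.~G. and Gillogly, J.~J. (1973). Analysis of the alpha-beta
pruning algorithm. Technical report, Carnegie-Mellon University.
\item Karp, R.~M. and Zhang, Y. (1995). Bounded branching process and AND/OR tree evaluation.
{\em Random Structures Algorithms} 7, 97--116.
\item Knuth, D.~E. and Moore, R.~W. (1975). An analysis of alpha-beta pruning.
{\em Artificial Intelligence} 6, 293--326.
\item Martin, J.~B. and Stasi\'nski, R. (2020). Minimax functions on Galton--Watson trees.
{\em Combin. Probab. Comput.} 29, 455--484.
\item Neininger, R. (2006). Probabilistic analysis of game tree evaluation. Abstract,
DMV-Jahrestagung 2006, Minisymposium 19.
\item Pearl, J. (1980). Asymptotic properties of minimax trees and game-searching procedures.
{\em Artificial Intelligence} 14, 113--138.
\item Pearl, J. (1982). The solution for the branching factor of the alpha-beta pruning
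algorithm and its optimality. {\em Comm. ACM} 25, 559--564.
\item Roizen, I. and Pearl, J. (1983). A minimax algorithm better than alpha-beta? Yes and
no. {\em Artificial Intelligence} 21, 199--220.
\item Saks, M. and Wigderson, A. (1986). Probabilistic Boolean decision trees and the
complexity of evaluating game trees. {\em Proc. 27th FOCS}, 29--38.
\item Snir, M. (1985). Lower bounds on probabilistic linear decision trees.
{\em Theoret. Comput. Sci.} 38, 69--82.
\item Stockman, G.~C. (1979). A minimax algorithm better than alpha-beta?
{\em Artificial Intelligence} 12, 179--196.
\item Tarsi, M. (1983). Optimal search on some game trees. {\em J. ACM} 30, 389--396.
\end{list}

\end{document}
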